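# The Differential-Privacy Capacity of Covariance Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to universal constants, the privacy capacity of $d\times d$ covariance matrices when sensitivity and error are both relative. For $d\ge2$, sensitivity $s\le1$ and mean squared distortion $C\ge s^2$, the capacity has order $s^2d^2/C$ for $C\le d$, order $s^2\sqrt{d^3/C}$ for $d\le C\le d^3$, and order $s^2d^3/C$ beyond. In contrast with the Euclidean case, symmetric mechanisms can be far from optimal: their rate never falls below order $s^2d$. The same method gives the cost of coarse private covariance estimation. For $\varepsilon\le1$, $0<\delta\le(\varepsilon/d)^4$ and $1\le L\le\sqrt d$, approximating the covariance of an arbitrary centered Gaussian within a factor $e^L$ takes $d^{3/2}/(\varepsilon L)$ samples, up to logarithmic factors and with no limit on computation. Below $d^{3/2}/\varepsilon$ samples, the best approximation factor therefore grows exponentially.**

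## I. Introduction and Problem Formulation

Differential privacy (DP) [2] limits what a released statistic reveals about any one record. One of the most widely used statistics is the covariance matrix. Whitening, regression and density estimation all need it with *relative* accuracy: the variance in each direction must be right up to a factor, however small that variance is.

Alghamdi, Asoodeh, Calmon, Kosut and Sankar [1] introduced *privacy capacity*, the least privacy loss per release at a given distortion. For Euclidean vectors they showed that it is a minimax KL-divergence, and that additive, spherically symmetric noise achieves it. We evaluate the capacity of covariance matrices under relative error. For $d\ge2$, sensitivity $s\le1$ and distortion $C\ge s^2$, it has order $s^2\Psi_d(C)$, where

$$
\Psi_d(C):=\begin{cases}d^2/C,& C\le d,\\ \sqrt{d^3/C},& d\le C\le d^3,\\ d^3/C,& C\ge d^3.\end{cases}\tag{1}
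$$

Only the first regime is predicted by Euclidean geometry. The arguments behind the second also show how well a Gaussian covariance can be learned privately when there are too few samples for a constant-factor approximation.

### A. Primitives

Let $\mathcal P_d$ be the set of positive definite $d\times d$ matrices. Define

$$
\rho(\Sigma,\Sigma'):=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F,
$$

and define $\rho_\infty$ in the same way with the operator norm. Both are metrics, both are invariant under $\Sigma\mapsto g\Sigma g^\top$ for invertible $g$, and $\rho^2\le d\rho_\infty^2$. The bound $\rho_\infty(\Sigma,\Sigma')\le L$ means $e^{-L}\Sigma\preceq\Sigma'\preceq e^L\Sigma$.

Two laws $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$, and likewise with $P,P'$ exchanged. An algorithm is $(\varepsilon,\delta)$-DP if replacing one record gives $(\varepsilon,\delta)$-close output laws. A $\mathcal P_d$-valued query has *sensitivity* $s$ if replacing one record moves it by at most $s$ in $\rho$.

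### B. Privacy-Utility Trade-off

A *mechanism* is a Markov kernel $P=(P_\Sigma)$ on $\mathcal P_d$. Its *distortion* and its worst-case divergence are

$$
\sup_\Sigma\ \mathbb E_{Y\sim P_\Sigma}\,\rho(\Sigma,Y)^2
\qquad\text{and}\qquad
\mathrm{KL}^{\max}_P:=\sup_{\rho(\Sigma,\Sigma')\le s}D(P_\Sigma\|P_{\Sigma'}).
$$

We call $P$ *equivariant* if $Y\sim P_\Sigma$ implies $gYg^\top\sim P_{g\Sigma g^\top}$ for every invertible $g$. This is the counterpart of additive, spherically symmetric noise.

### C. Motivation: A Barrier for Symmetric Noise

The Gaussian sampling mechanism [6] releases the empirical covariance of $\nu$ draws from $\mathcal N(0,\Sigma)$. It is equivariant, and its divergence has order $\nu s^2$. Its output is singular when $\nu<d$, so no sacrifice of accuracy brings its cost below order $ds^2$. A related barrier appears in estimation, where a constant-factor private estimate of a Gaussian covariance takes about $d^{3/2}$ samples, against $O(d)$ without privacy.

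**Problem 1.** *What relative accuracy is possible at privacy rates far below $ds^2$, or with far fewer than $d^{3/2}$ samples?*

### D. Related Literature

Private preconditioning was developed in [3], and matrix noise calibrated to relative sensitivity appears in [4]–[7]. In particular, Brown, Hopkins and Smith [7] estimate an unrestricted Gaussian covariance within a constant factor from $\tilde O(d^{3/2})$ samples.

Lower bounds of this order are due to Kamath, Mouzakis and Singhal [8] and Narayanan [9]; see also Portella and Harvey [10]. Their hard instances are well conditioned, so they give no information once a large constant factor is tolerated. Peter, Tsfadia and Ullman [11] prove low-accuracy lower bounds for other tasks, such as averaging, and those bounds decay polynomially in the approximation factor. Ours decays with its *logarithm*. Related questions include private Gaussian sampling [12], optimal Euclidean noise in high dimension [13], and privacy on manifolds and metric spaces [14], [15].

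Several of our tools have earlier sources.

- Passing from the general linear group to the triangular group goes back to James and Stein [16].
- Our mechanism biases its output in a fixed direction, as in the proof of Yu's Property A for trees [17]. Its trade-off between block size and accuracy resembles Schnorr's for lattice reduction [18].
- Inequality (7) is the Kaimanovich–Vershik argument [19].
- Lemma 5 adapts the score attack and its Fisher-information form [20], [21].
- The test-and-project step of Section IV-B follows [22].

**Notation and Assumptions.** Throughout, $d\ge2$ and logarithms are natural. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. The Cholesky factor of $\Sigma$ is the lower triangular $T$ with positive diagonal and $\Sigma=TT^\top$. We abbreviate $P_{TT^\top}$ to $P_T$.

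## II. Main Results: Three Regimes of Privacy Capacity

### A. Definition of Privacy Capacity

We carry over the operational definition of [1].

**Definition 1.** A mechanism $P$ *achieves the rate* $R$ if there are $\delta_k\to0$ such that $\prod_{j\le k}P_{\Sigma_j}$ and $\prod_{j\le k}P_{\Sigma'_j}$ are $(kR,\delta_k)$-close whenever $\rho(\Sigma_j,\Sigma_j')\le s$ for all $j$. The *privacy capacity* $\varepsilon^\star_d(s,C)$ is the infimum of the rates achieved by mechanisms of distortion at most $C$.

### B. Statement of the Main Theorems

**Theorem 1.** *For $d\ge2$, $0<s\le1$ and $C\ge s^2$,*

$$
\varepsilon_d^\star(s,C)\asymp s^2\,\Psi_d(C).
$$

Reaching this rate for $C\gg d$ requires breaking the symmetry of the problem.

**Theorem 2.** *For $d\ge2$ and $0<s\le1$, every rate achieved by an equivariant mechanism is $\gtrsim ds^2$, whatever its distortion.*

For the statistical problem, let $N^\star(d,L,\varepsilon,\delta)$ be the least $N$ for which some $(\varepsilon,\delta)$-DP estimator has the following property. For every $\Sigma\in\mathcal P_d$, given $N$ independent draws from $\mathcal N(0,\Sigma)$, its output $Y$ satisfies $e^{-L}\Sigma\preceq Y\preceq e^L\Sigma$ with probability at least $2/3$.

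**Theorem 3.** *For $d\ge2$, $0<\varepsilon\le1$, $0<\delta\le(\varepsilon/d)^4$ and $1\le L\le\sqrt d$,*

$$
\frac{d^{3/2}}{\varepsilon L}\ \lesssim\ N^\star(d,L,\varepsilon,\delta)\ \lesssim\ \frac{d^{3/2}}{\varepsilon L}\,\log^4\frac d\delta .
$$

*The lower bound holds for all $1\le L<d$.*

**Example 1.** Let $\varepsilon=1$ and $\delta=d^{-4}$, with $d$ large. An approximation within a factor $d^{100}$ still needs $\Omega(d^{3/2}/\log d)$ samples. With $d^{5/4}$ samples, the best private factor is $\exp(\tilde\Theta(d^{1/4}))$, while the empirical covariance achieves $1+o(1)$.

The converse proofs divide the coordinates into blocks. If the blocks are large enough, privacy prevents the release of the regression of each block on its neighbor. Each such failure forces a step in the logarithmic error, and *all the steps have the same sign*. The error therefore multiplies across the blocks.

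## III. Proof of the Capacity Theorems

### A. Preliminary Results

We use four known facts.

**(F1)** Every rate achieved by $P$ is at least $\mathrm{KL}_P^{\max}$. If the log-likelihood ratios of inputs within distance $s$ have uniformly bounded variance, every larger rate is achieved. These statements follow from the law of large numbers for a repeated pair of inputs and from Chebyshev's inequality, on any input and output spaces; compare [1, Theorems 3 and 4].

**(F2)** If $Z=TT^\top\in\mathcal P_d$ with $T$ upper or lower triangular, then $\sum_i(\log T_{ii}^2)^2\le\|\log Z\|_F^2$. This follows from Weyl's majorization theorem [23].

**(F3)** If a random vector has independent coordinates with densities at most $M$, its orthogonal projection onto any $j$-dimensional subspace has density at most $(b_0M)^j$, where $b_0$ is universal [24].

**(F4)** An $n\times\nu$ standard Gaussian matrix $G$ satisfies $\mathbb E\|G\|^2\le3(n+\nu)$. If $\nu\ge10n$ and $Z=GG^\top/\nu$, then $\mathbb E\|Z-I\|^4\lesssim(n/\nu)^2$ and $\mathbb E\|Z^{-1}\|^4\lesssim1$ [25], [26]. Since $\|\log Z\|\le\|Z-I\|\max(1,\|Z^{-1}\|)$, also $\mathbb E\|\log Z\|^2\lesssim n/\nu$.

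We first construct an almost invariant prior. A *move* is a matrix of one of two kinds:

- $e^H$, where $H$ is diagonal and $\|H\|_F\le1$;
- $I+A$, where $\|A\|_F\le1$ and $A$ is supported on rows $Q_2$ and columns $Q_1$, with every index in $Q_1$ smaller than every index in $Q_2$.

In the second case $A^2=0$. Hence the inverse of a move is a move.

**Lemma 1.** *For every $\zeta>0$ there is a law $\pi$ on Cholesky factors such that, for every move $M$, the law $\pi_M$ of $TM^{-1}$ under $T\sim\pi$ satisfies $D(\pi_M\|\pi)\le\zeta$.*

*Proof.* Let $T=\Gamma e^G$. Here $G$ is diagonal with $\mathcal N(0,R_0^2)$ entries, and $\Gamma$ is unit lower triangular with $\Gamma_{ij}\sim\mathcal N(0,R^{2(i-j)})$ for $i>j$. All entries are independent and $R\ge1$. A diagonal move shifts $G$, at a cost of at most $1/(2R_0^2)$.

Next, $T(I+A)=\Gamma(I+B)e^G$ with $B=e^GAe^{-G}$. Condition on $G$ and on the columns of $\Gamma$ outside $Q_1$, which do not change. For $j\in Q_1$, the Gaussian entry $\Gamma_{ij}$ is shifted by $\sum_{l\in Q_2}\Gamma_{il}B_{lj}$. This shift has second moment at most $R^{2(i-j-1)}\mathbb E\|B\|_F^2$. The divergence is therefore at most $d^2e^{4R_0^2}/R^2$. Take $R_0$ large, and then $R$ large. □

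Given a mechanism, draw $T\sim\pi$ and $Y\sim P_T$, and define the *whitened output* $Z=T^{-1}YT^{-\top}$. Then $\rho(TT^\top,Y)=\|\log Z\|_F$. Whitening by $TM^{-1}$ instead gives $MZM^\top$. Data processing and the chain rule, applied to the pairs $(TM^{-1},Y)$ and $(T,Y)$, yield

$$
D\big(\mathrm{law}(MZM^\top)\,\|\,\mathrm{law}(Z)\big)\le\zeta+\mathbb E_{T\sim\pi_M}D(P_{TM}\|P_T).\tag{2}
$$

Fix integers $\beta\ge1$ and $m\ge2$ with $m\beta\le d$. Divide the last $m\beta$ coordinates into consecutive blocks of size $\beta$. For a fixed $Z\in\mathcal P_d$, let $V_1,\dots,V_m$ be these blocks of an auxiliary vector $V\sim\mathcal N(0,Z)$. Define

$$
\ell_r(Z):=\log\det\operatorname{Cov}(V_r\mid V_{r+1},\dots,V_m).
$$

For $r<m$, let $W_r(Z)$ be the $\beta\times\beta$ coefficient of $V_r$ in $\mathbb E[V_{r+1}\mid V_r,V_{r+2},\dots,V_m]$.

**Lemma 2.** *For every $Z\in\mathcal P_d$:*

*(a) $\ell_{r+1}-\ell_r\ge2\log|\det W_r|$.*

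*(b) $|\ell_r|\le\beta\|\log Z\|$, and $\sum_r\ell_r^2\le\beta\|\log Z\|_F^2$.*

*(c) If $M=I+A$ with $A$ supported on block $(r+1,r)$, then $W_r(MZM^\top)=W_r(Z)+A$, where $A$ is identified with that block.*

*Proof.* Condition on $V_{r+2},\dots,V_m$. Let $\Phi$ be the covariance of $V_r$, and let $\Omega$ be the covariance of $V_{r+1}$ given $V_r$ as well. Then

$$
\ell_{r+1}=\log\det(\Omega+W_r\Phi W_r^\top),\qquad \ell_r+\ell_{r+1}=\log\det\Omega+\log\det\Phi .
$$

The first determinant is at least $\det\Omega$ and at least $\det(W_r\Phi W_r^\top)$. Thus $2\ell_{r+1}\ge\ell_r+\ell_{r+1}+2\log|\det W_r|$, which is (a).

Write $Z=UU^\top$ with $U$ upper triangular. Then $U_{ii}^2$ is the variance of coordinate $i$ given the later coordinates, so it lies between the extreme eigenvalues of $Z$. Also, $\ell_r$ is the sum of $\log U_{ii}^2$ over block $r$. Cauchy–Schwarz and (F2) give (b).

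Finally, $M$ replaces $V_{r+1}$ by $V_{r+1}+AV_r$ and fixes the other blocks, which gives (c). □

The next lemma shows that a random matrix whose law is insensitive to shifts has a large determinant.

Let $\beta=2^h-1$, and let $J$ range over $1,2,4,\dots,2^{h-1}$. For a $\beta\times\beta$ matrix $W$, let $w_j$ be the distance from row $j$ to the span of the later rows. Put $\Lambda_J(W)=\sum_{j=J}^{2J-1}\log w_j$, so that $\log|\det W|=\sum_J\Lambda_J(W)$.

Let $A_J$ be the random matrix whose rows $J,\dots,2J-1$ have independent entries uniform on $[-a_J,a_J]$, where $a_J=s/\sqrt{2J\beta}$, and whose other rows vanish. Note that $\|A_J\|_F\le s/\sqrt2$.

**Lemma 3.** *Let $W$ be a random $\beta\times\beta$ matrix and let $s,\kappa>0$. Let $K_J$ be the average of $D(\mathrm{law}(W+A)\|\mathrm{law}(W))$ over shifts $A$ distributed as $A_J$, and put*

$$
e_J:=\frac{2JK_J}{\kappa s^2}+\frac{2(K_J+1)}{J}.\tag{3}
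$$

*There are universal constants $c_0,c_1\in(0,1)$ such that*

$$
\mathbb E\Big(J\log\frac{c_0J}{\sqrt{\beta\kappa}}-\Lambda_J(W)\Big)_+\le e_J,\tag{4}
$$

$$
\mathbb E\Big(\beta\log\big(c_1\sqrt{\beta/\kappa}\big)-\log|\det W|\Big)_+\le\sum_Je_J.\tag{5}
$$

*Proof.* Let $t=\lceil J^2/(\kappa s^2)\rceil$. Let $S=A^{(1)}+\dots+A^{(t)}$ be a sum of independent copies of $A_J$, independent of $W$. By (F3) with $j=1$, each random entry of $S$ has density $\lesssim1/(a_J\sqrt t)\lesssim\sqrt{\beta\kappa/J}$.

Fix a matrix $v$ and expose the rows of $v-S$ from last to first. For $J\le j<2J$, the span of the rows after $j$ has codimension at least $j$. A ball of radius $u$ in $\mathbb R^j$ has volume at most $(u\sqrt{2\pi e/j})^j$. So by (F3), conditionally on the later rows,

$$
\Pr\big(w_j(v-S)\le u\big)\le\Big(\frac u{4\theta}\Big)^j,\qquad\theta:=\frac{c_0J}{\sqrt{\beta\kappa}},
$$

if $c_0$ is small enough. Integrating gives $\mathbb E(4\theta/w_j)^{J/2}\le2$, and hence $\mathbb E(\theta/w_j)^{J/2}\le1$. Set $f=\frac J2(J\log\theta-\Lambda_J)_+$. Multiplying the conditional bounds gives

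$$
\mathbb E\,e^{f(v-S)}\le2\quad\text{for every }v.\tag{6}
$$

The chain rule and data processing for mutual information give

$$
\mathrm I(S;W+S)\le\sum_{i=1}^t\mathrm I\big(A^{(i)};W+A^{(i)}+\dots+A^{(t)}\big)\le t\,\mathrm I(A^{(1)};W+A^{(1)})\le tK_J.\tag{7}
$$

Apply the Donsker–Varadhan inequality to the joint law of $(S,W+S)$ and the product of its marginals. By (6) and (7), $\mathbb Ef(W)\le tK_J+\log2$, which implies (4).

Finally, $\sum_JJ=\beta$ and $\sum_JJ\log(J/\beta)\ge-\beta\log16$. Summing (4) gives (5) with $c_1=c_0/16$. □

### B. Proof of the Capacity Formula: Converse

Let $P$ be a mechanism, and let $\kappa$ be any number with $\kappa s^2>\mathrm{KL}_P^{\max}$. By (F1), it suffices to bound $\kappa$ from below. Take $\pi$ from Lemma 1 with $\zeta=\kappa s^2-\mathrm{KL}^{\max}_P$.

For a move $M=I+A$, each singular value $\sigma$ of $A$ contributes the log-eigenvalues $\pm2\operatorname{arcsinh}(\sigma/2)$ to $MM^\top$. Hence $\rho(I,MM^\top)\le\sqrt2\|A\|_F$. By (2) and Lemma 2(c), every $W_r(Z)$ satisfies Lemma 3 with $K_J\le\kappa s^2$. If $\kappa\le\beta$, then $\sum_Je_J\le2\beta+4(\kappa+1)\le10\beta$, so

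$$
\mathbb E\Big(\beta\log\big(c_1\sqrt{\beta/\kappa}\big)-\log|\det W_r|\Big)_+\le10\beta.\tag{8}
$$

*Proof of the lower bound in Theorem 1.* Suppose $P$ has distortion at most $C$. If $\mathbb E(\ell_{r+1}-\ell_r)\ge\gamma>0$ for all $r$, then Lemma 2(b) gives

$$
C\ge\frac1\beta\sum_r(\mathbb E\ell_r)^2\ge\frac{\gamma^2m(m^2-1)}{12\beta}\gtrsim\frac{\gamma^2m^3}\beta.\tag{9}
$$

*Case 1: $C\ge d$ and $\kappa\le\kappa_0$,* where $\kappa_0\le c_1^2$ is a small universal constant. Take $\beta=1$ and $m=d$, and put $G_r=\ell_{r+1}-\ell_r$. By Lemma 2(a) and (8), the negative part of $G_r$ has mean at most $20$.

Scaling coordinate $r+1$ by $e^{a/2}$, with $|a|\le s$, is a move of $\rho$-length $|a|$ that shifts $G_r$ by $a$. So (8) also holds for the $1\times1$ matrix $G_r$ in place of $W_r$. Jensen's inequality gives $\mathbb E|G_r|\ge c_1e^{-10}/\sqrt\kappa$. For small enough $\kappa_0$,

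$$
\mathbb EG_r\ge c_1e^{-10}/\sqrt\kappa-40\gtrsim1/\sqrt\kappa .
$$

Now (9) gives $\kappa\gtrsim d^3/C\ge\Psi_d(C)$.

*Case 2: $C\ge d$ and $\kappa>\kappa_0$.* Let $b=\max(1/\kappa_0,e^{22}/c_1^2)$. If $\kappa>d/(6b)$ we are done, because $\Psi_d(C)\le d$. Otherwise choose $\beta=2^h-1$ in $[b\kappa,3b\kappa]$, and let $m=\lfloor d/\beta\rfloor\ge2$.

Lemma 2(a) and (8) give $\mathbb E(\ell_{r+1}-\ell_r)\ge2\beta$. By (9), $C\gtrsim\beta m^3\gtrsim d^3/\kappa^2$. Hence $\kappa\gtrsim\sqrt{d^3/C}\ge\Psi_d(C)$.

*Case 3: $s^2\le C\le d$.* Take $m=2$, the largest $\beta=2^h-1\le d/2$, and $J=(\beta+1)/2\ge d/8$. If $\kappa s^2\ge J^2$, then $\kappa\gtrsim d^2/C$ already. Otherwise (4) gives

$$
\mathbb E\Lambda_J(W_1)/J\ge\log\big(c_0\sqrt{J/(2\kappa)}\big)-6.\tag{10}
$$

Let $y_1\ge y_2\ge\cdots$ be the absolute values of the eigenvalues of $\log Z$. In block notation, $W_1=Z_{21}Z_{11}^{-1}$. Since $Z_{21}$ is a submatrix of $Z-I$, its $i$th singular value is at most $y_ie^{y_i}$. By interlacing, the $i$th singular value of $Z_{11}^{-1}$ is at most $e^{y_i}$.

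The quantity $e^{\Lambda_J(W_1)}$ is the volume spanned by the last $J$ rows of $W_1$. It is at most the product of the $J$ largest singular values, and that product is submultiplicative. Thus $\Lambda_J(W_1)\le\sum_{i\le J}(\log y_i+2y_i)$. Jensen's inequality yields

$$
\mathbb E\Lambda_J(W_1)/J\le\log\sqrt{C/J}+2\sqrt{C/J}\le\log\sqrt{C/J}+6 .
$$

Comparison with (10) gives $\kappa\gtrsim J^2/C\gtrsim d^2/C$. □

*Proof of Theorem 2.* Take $m=2$ and $\beta\asymp d$ as in Case 3. We may assume $\kappa\le\beta$. For an equivariant mechanism, the law of $Z$ is invariant under permutations of the coordinates. Hence $W_1=Z_{21}Z_{11}^{-1}$ and $W'=Z_{12}Z_{22}^{-1}$ have the same law.

Since $Z_{21}Z_{11}^{-1}Z_{12}\preceq Z_{22}$, we have $|\det W_1\det W'|\le1$. The negative part of $\log|\det W_1|$ is integrable by (8), so $\mathbb E\log|\det W_1|\le0$. Now (8) gives $\log(c_1\sqrt{\beta/\kappa})\le10$, that is, $\kappa\gtrsim d$. □

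### C. Proof of the Capacity Formula: Achievability

Our mechanism releases two halves of the matrix recursively. It then uses these *released* halves to shape the noise on the regression that joins them.

Fix an integer $1\le\beta\le d$ and a noise level $\tau>0$. Starting from $\{1,\dots,d\}$, split every interval $Q$ with $|Q|>\beta$ into consecutive halves $Q_1,Q_2$ whose sizes differ by at most one. This produces at most $2d/\beta$ leaves.

For an input $\Sigma=TT^\top$, let $\Sigma_Q=T_{QQ}T_{QQ}^\top$. This is the covariance of the coordinates in $Q$ given all earlier ones. At an internal node, use the subscripts $1,2$ for the children, and put

$$
\Theta=T_{21}T_{11}^{-1},\qquad U(X)=\begin{pmatrix}I&0\\X&I\end{pmatrix}.
$$

Then $T_{QQ}=U(\Theta)\operatorname{diag}(T_{11},T_{22})$. Each node produces an estimate $Y_Q$ of $\Sigma_Q$, with whitened version $Z_Q=T_{QQ}^{-1}Y_QT_{QQ}^{-\top}$.

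*Leaves.* Release the $Y_Q$ independently, by mechanisms satisfying $\mathbb E\|Z_Q^{\pm1}\|\le\alpha$ for a fixed $\alpha\ge2$. Set $\alpha_Q=\alpha$.

*Merging.* Put $B_1=Y_1/\alpha_1$ and $B_2=\alpha_2Y_2$. With a fresh standard Gaussian matrix $G$, set

$$
\hat\Theta=\Theta+\tau B_2^{1/2}GB_1^{-1/2},\qquad
Y_Q=\frac{\alpha_1}{\alpha_2}\,U(\hat\Theta)\operatorname{diag}(B_1,B_2)\,U(\hat\Theta)^\top,
$$

and $\alpha_Q=(4+12\tau^2|Q|)\,\alpha_1\alpha_2$. The output $Y$ is the estimate at the root.

**Lemma 4.** *(a) For every input $\Sigma$,*

$$
\big(\mathbb E\rho_\infty(\Sigma,Y)^2\big)^{1/2}\lesssim\frac d\beta\,\big(\log\alpha+\log(2+\tau^2\beta)\big).
$$

*(b) Let $\rho(\Sigma,\Sigma')\le1$. The conditional KL-divergence of all the matrices $\hat\Theta$ given the leaf releases, between the inputs $\Sigma$ and $\Sigma'$, is at most $2\rho(\Sigma,\Sigma')^2/\tau^2$.*

*Proof.* (a) Let $E=\operatorname{diag}(T_{11}^{-1}B_1^{1/2},T_{22}^{-1}B_2^{1/2})$. Multiplying out gives

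$$
Z_Q=\frac{\alpha_1}{\alpha_2}\,E\,U(\tau G)U(\tau G)^\top E^\top,\qquad EE^\top=\operatorname{diag}(Z_1/\alpha_1,\ \alpha_2Z_2).\tag{11}
$$

We claim that $\mathbb E\|Z_Q^{\pm1}\|\le\alpha_Q$. If this holds for the children, then $\mathbb E\|E\|^2\le2\alpha_2^2$ and $\mathbb E\|E^{-1}\|^2\le2\alpha_1^2$. By (F4), $\mathbb E\|U(\tau G)^{\pm1}\|^2\le2+6\tau^2|Q|$. Since $G$ is independent of $E$, the claim follows by induction.

For each $j\ge0$, the nodes with $2^j\beta<|Q|\le2^{j+1}\beta$ are disjoint. Therefore

$$
\log\alpha_{\rm root}\le\frac{2d}\beta\log\alpha+\sum_{j\ge0}\frac d{2^j\beta}\log(4+24\cdot2^j\tau^2\beta)\lesssim\frac d\beta\big(\log\alpha+\log(2+\tau^2\beta)\big).
$$

Also $\mathbb Ee^{\rho_\infty(\Sigma,Y)}\le2\alpha_{\rm root}$. Part (a) follows from the concavity of $x\mapsto\log^2(e+x)$.

(b) Let $TM$ be the Cholesky factor of $\Sigma'$, and let $y_i\in[-1,1]$ be the log-eigenvalues of $MM^\top$. Then $\|M^{-1}\|^2\le e$, and

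$$
\sum_{i>j}M_{ij}^2\le\operatorname{tr}(MM^\top)-d-\log\det(MM^\top)=\sum_i(e^{y_i}-1-y_i)\le\rho(\Sigma,\Sigma')^2.\tag{12}
$$

At each node, $\Theta'-\Theta=T_{22}M_{21}M_{11}^{-1}T_{11}^{-1}$, and $M_{11}^{-1}$ is a submatrix of $M^{-1}$. Given the earlier releases, the two laws of $\hat\Theta$ are Gaussian with a common covariance. Their divergence is

$$
\frac{\|B_2^{-1/2}(\Theta'-\Theta)B_1^{1/2}\|_F^2}{2\tau^2}\le\frac{e\,\|M_{21}\|_F^2}{2\tau^2}\cdot\frac{\|Z_2^{-1}\|}{\alpha_2}\cdot\frac{\|Z_1\|}{\alpha_1}.\tag{13}
$$

Under the input $\Sigma$, the last two factors are independent and have means at most one. The blocks $M_{21}$ of different nodes are disjoint, so (12) completes the proof. □

*Proof of the upper bound in Theorem 1.* We use two kinds of leaves.

A *sampling leaf* releases the empirical covariance of $\nu\ge10\beta$ draws from $\mathcal N(0,\Sigma_Q)$. By (F4), we may take $\alpha$ to be a universal constant. By the chain rule and the last inequality in (12), these leaves together have divergence at most

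$$
\nu\sum_QD\big(\mathcal N(0,\Sigma_Q)\|\mathcal N(0,\Sigma_Q')\big)\le\nu D\big(\mathcal N(0,\Sigma)\|\mathcal N(0,\Sigma')\big)\le\nu s^2/2 .
$$

A *scalar leaf*, used when $\beta=1$, releases $\Sigma_Qe^\xi$. For a width $w\ge1$, the noise $\xi$ has density

$$
p(z)\propto\begin{cases}(1+w-|z|)^3,&|z|\le w,\\ e^{-3(|z|-w)},&|z|>w.\end{cases}
$$

We may take $\alpha=2e^w$. Direct integration gives $\int(p')^2/p\lesssim w^{-2}$. Since $\log p$ is $3$-Lipschitz, Cauchy–Schwarz shows that a shift by $|a|\le1$ has $\chi^2$-divergence at most $e^3a^2\int(p')^2/p$. The shifts are $\log M_{ii}^2$, so by (F2) these leaves together have KL-divergence $\lesssim s^2/w^2$.

Lemma 4 and (F4) now give three families of mechanisms. Here $b_1\ge1$ is universal.

| Parameters | Divergence of all releases | Bound on $d\,\mathbb E\rho_\infty(\Sigma,Y)^2$ |
|---|---|---|
| one sampling leaf, $\nu\ge10d$ | $\lesssim\nu s^2$ | $b_1d^2/\nu$ |
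| sampling leaves, $\nu=10\beta$, $\tau=\beta^{-1/2}$ | $\lesssim\beta s^2$ | $b_1d^3/\beta^2$ |
| scalar leaves, $\tau=w$ | $\lesssim s^2/w^2$ | $b_1d^3w^2$ |

Choose among them as follows.

- If $C\le b_1d$, use the first with $\nu=\lceil10b_1d^2/C\rceil$.
- If $b_1d<C\le b_1d^3$, use the second with $\beta=\lceil\sqrt{b_1d^3/C}\rceil$.
- If $C>b_1d^3$, use the third with $w=\sqrt{C/(b_1d^3)}$.

In each case the distortion is at most $C$ and the divergence is $\lesssim s^2\Psi_d(C)$.

It remains to check the variance condition in (F1). Both kinds of leaves have $\mathbb E\|Z_Q^{\pm1}\|^2<\infty$, and (11) carries this to all nodes, uniformly in $\Sigma$. The log-likelihood ratio of all releases is a finite sum. Its leaf terms are bounded or are Gaussian quadratics with bounded coefficients. Its merge terms have uniformly bounded second moments by (13). So (F1) applies to the collection of all releases, and $Y$ is a function of that collection. □

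## IV. Proof of the Sample-Complexity Theorem

### A. Converse

An estimator applied to $N$ Gaussian samples defines a mechanism $P_T$. We first bound the trace of its Fisher information.

Write the samples as $Tu_1,\dots,Tu_N$, with $u_i\sim\mathcal N(0,I)$. Let $\xi_i$ list the entries of $u_iu_i^\top$ below the diagonal. This vector has mean zero and identity covariance. Put $g(Y)=\mathbb E[\sum_i\xi_i\mid Y]$.

**Lemma 5.** *If the estimator is $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ and $0<\delta\le(\varepsilon/d)^4$, then $\mathbb E|g(Y)|^2\lesssim\varepsilon^2N^2$ for every $T$.*

*Proof.* Let $F=\mathbb E|g(Y)|^2=\sum_i\mathbb E\langle g(Y),\xi_i\rangle$. Fix $i$, and let $Y'$ be the output when sample $i$ is redrawn independently. The laws of $X=\langle g(Y),\xi_i\rangle$ and $X'=\langle g(Y'),\xi_i\rangle$ are $(\varepsilon,\delta)$-close. Moreover, $\mathbb EX'=0$ and $\mathbb EX'^2=F$. By Jensen and Cauchy–Schwarz, both second moments are at most $N^2\mathbb E|\xi_i|^4\lesssim N^2d^4$.

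Integrate the privacy inequalities for the positive and negative tails up to a level $t$. This gives

$$
\mathbb EX\le(e^\varepsilon-e^{-\varepsilon})\,\mathbb EX'_++2\delta t+\frac{\mathbb EX^2+\mathbb EX'^2}{t}.
$$

Take $t=Nd^2/\sqrt\delta$ and sum over $i$. Since $d^2\sqrt\delta\le\varepsilon^2$, we obtain $F\lesssim\varepsilon N\sqrt F+\varepsilon^2N^2$. □

*Proof of the lower bound in Theorem 3.* Let $F_0\asymp\varepsilon^2N^2$ be the bound in Lemma 5. For $1\le L<d$, take $m=\lfloor L\rfloor+1$ and the largest $\beta=2^h-1\le d/m$. Then $m-1\ge L/2$ and $\beta\ge d/(6L)$. Set

$$
\kappa=\frac{F_0}{(m-1)\beta^2}.
$$

We apply Lemma 3 with an auxiliary parameter $s\to0$, using the prior of Lemma 1 with $\zeta=s^3$. Error terms below may depend on $N$ and $d$, but not on $T$.

For $A$ supported on block $(r+1,r)$, the likelihood ratio of the samples under $T(I+A)$ relative to $T$ is

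$$
\prod_i\exp\big(u_i^\top Au_i-\tfrac12|Au_i|^2\big)=1+\Big\langle A,\sum_i\xi_i\Big\rangle+O(\|A\|_F^2)\quad\text{in }L^2 .
$$

Condition on $Y$ and bound the KL-divergence by the $\chi^2$-divergence. For $\|A\|_F\le s$,

$$
D(P_{T(I+A)}\|P_T)\le\mathbb E\langle A,g(Y)\rangle^2+O(s^3).
$$

This is $O(s^2)$ uniformly in $T$. By Pinsker's inequality, replacing $\pi_M$ by $\pi$ in (2) therefore costs $o(s^2)$. Averaging over $A_J$, the quantity $K_J$ for $W_r$ is at most

$$
\frac{s^2F_{r,J}}{6J\beta}+o(s^2).
$$

Here $F_{r,J}$ is the sum, averaged over $\pi$, of the second moments of those coordinates of $g$ on which $A_J$ is supported. These supports are disjoint, so $\sum_{r,J}F_{r,J}\le F_0$.

Summing (5) over $r$ gives, for small $s$,

$$
\mathbb E\sum_{r<m}\Big(\beta\log\big(c_1\sqrt{\beta/\kappa}\big)-\log|\det W_r|\Big)_+\le\frac{F_0}{3\beta\kappa}+4(m-1)+o(1)\le5(m-1)\beta .
$$

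With probability at least $1/2$, the sum inside the expectation is at most $10(m-1)\beta$. With probability at least $2/3$, we have $\|\log Z\|\le L$. These events intersect, and on their intersection Lemma 2 gives

$$
2\beta L\ge\ell_m-\ell_1\ge2(m-1)\beta\Big(\log\big(c_1\sqrt{\beta/\kappa}\big)-10\Big).
$$

Hence $\kappa\gtrsim\beta$. This means $\varepsilon^2N^2\gtrsim(m-1)\beta^3\gtrsim d^3/L^2$. □

### B. Achievability

A typical sample spreads its influence over all entries of the whitened covariance, so only a small part of it falls on the leaves. We enforce this property privately and then apply the mechanism of Section III-C.

*Proof of the upper bound in Theorem 3.* Let $\lambda=\log(d/\delta)$. Take a large universal integer $b_2$, and then a sufficiently large universal constant $b_3$. Use sampling leaves, and set

$$
\beta=\min\{d,\lceil b_2d\lambda/L\rceil\},\qquad\nu=b_2\beta,\qquad\tau=1/\delta,
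$$

$$
n=\lceil b_3\beta\sqrt d\,\lambda^3\rceil,\qquad\eta=\frac{2\log(200nd)}n,\qquad k=\lceil2\lambda\rceil+10 .
$$

Since $L\le\sqrt d$, we have $\beta\ge\sqrt d$. Therefore

$$
k\eta d\le k\eta\beta\sqrt d\le\gamma/\lambda,\tag{14}
$$

where $\gamma$ can be made as small as we like by increasing $b_3$.

*The estimator.* For a dataset $x=(x_1,\dots,x_n)$, let $S(x)=\sum_ix_ix_i^\top$. Call $x$ *good* if $S(x)$ is positive definite and, with $T$ its Cholesky factor, every coordinate of every $T^{-1}x_i$ has square at most $\eta$. Let $\Delta(x)$ be the Hamming distance from $x$ to the good datasets.

Add standard Laplace noise to $\Delta(x)$. If the result exceeds $k/2$, output $I$. Otherwise choose a nearest good dataset $y$ and run the recursive mechanism on $S(y)/n$. The good set is semialgebraic, so $y$ can be chosen measurably.

*Accuracy.* For Gaussian data, the matrix with columns $T^{-1}x_i$ is the Gram–Schmidt orthonormalization of $d$ standard Gaussian rows. Each of its rows is uniform on the unit sphere of $\mathbb R^n$. So $x$ is good except with probability $2nde^{-n\eta/2}=0.01$. A good dataset passes the test with probability at least $0.99$. By (F4), $\rho_\infty(\Sigma,S(x)/n)\le1/2$ with probability at least $0.99$.

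If $\beta=d$, the mechanism's root mean squared $\rho_\infty$-error is $\lesssim b_2^{-1/2}$ by (F4). Otherwise it is $\lesssim d\lambda/\beta\le L/b_2$ by Lemma 4(a). In both cases the error is at most $L/2$ with probability at least $0.9$. The triangle inequality gives the required accuracy.

*Privacy between nearby good datasets.* Let $y,y'$ be good and differ in at most $2k+2$ records. Let $S_0$ be the sum of $y_iy_i^\top$ over their common records. With $T$ the Cholesky factor of $S(y)$,

$$
S_0=T(I-VV^\top)T^\top,
$$

where $V$ has at most $2k+2$ columns and its entries have square at most $\eta$. By (14), $\|V\|_F^2\le1/4$, so $\rho(S(y),S_0)\le1$.

For a leaf $Q$, let $V_Q$ and $V_<$ be the rows of $V$ in $Q$ and before $Q$. The conditional covariance of $Q$ under $I-VV^\top$ is the Schur complement

$$
I-V_Q(I-V_<^\top V_<)^{-1}V_Q^\top .
$$

Its Frobenius distance from $I$ is at most $2\|V_Q\|_F^2\lesssim k\eta|Q|$. Hence the block-diagonal matrices of leaf covariances for $S(y)$ and $S_0$ are at $\rho$-distance $\rho_0\lesssim k\eta\sqrt{\beta d}$. By (14), $\sqrt\nu\rho_0\lambda\lesssim\sqrt{b_2}\,\gamma$.

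In either direction, the log-likelihood ratio of the leaf samples has the form

$$
\frac12\sum_{i\le\nu}\sum_{j\le d}\big((e^{t_j}-1)G_{ij}^2-t_j\big),\qquad\sum_jt_j^2=\rho_0^2,
$$

with independent standard Gaussians $G_{ij}$. By Bernstein's inequality, it is $\lesssim\nu\rho_0^2+\sqrt\nu\rho_0\lambda$ with probability at least $1-\delta$. For small $\gamma$ this bound is at most $1$, so the leaf releases are $(1,\delta)$-close.

By Lemma 4(b) and Pinsker's inequality, switching the input of the merge steps while keeping the law of the leaves changes the output law by at most $\delta$ in total variation. The outputs on $S(y)/n$ and $S_0/n$ are therefore $(1,2\delta)$-close. The same holds for $y'$, so the outputs on $y$ and $y'$ are $(2,8\delta)$-close.

*Privacy for all datasets.* Let $x,x'$ be neighbors. The test is $(1,0)$-DP because $\Delta$ has sensitivity one. If $\Delta(x)>k$, then $x$ passes with probability at most $\delta$. Otherwise the good datasets selected for $x$ and $x'$ differ in at most $2k+2$ records. Thus the estimator is $(3,8\delta)$-DP.

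Finally, run it on a uniformly random subset of $n$ out of $N=\lceil20n/\varepsilon\rceil$ records. Sampling a fraction $q$ without replacement turns $(\varepsilon_0,\delta_0)$-DP into $(\log(1+q(e^{\varepsilon_0}-1)),\,q\delta_0)$-DP [27]. The result is $(\varepsilon,\delta)$-DP, and $N\lesssim d^{3/2}\lambda^4/(\varepsilon L)$. □

## V. Concluding Remarks

We found the order of the privacy capacity of covariance matrices for $s\le1$ and $C\ge s^2$, and showed that equivariant noise cannot reach it at large distortion. The converse rests on the fact that errors in neighboring regressions accumulate with a common sign. The recursive mechanism accumulates error at the same rate. Together, these ideas determine the sample complexity of private Gaussian covariance estimation, up to logarithmic factors, for approximation factors from $e$ to $e^{\sqrt d}$ and privacy parameters as in Theorem 3.

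Our lower bounds use ill-conditioned covariances. Some ill-conditioning is necessary, since the identity matrix is a valid answer whenever $\rho_\infty(I,\Sigma)\le L$.

Three questions remain open: the exact constant in Theorem 1, the logarithmic factors in Theorem 3, and an efficient estimator. The recursive mechanism uses only standard matrix operations, but we do not know how to project efficiently onto the good datasets.
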